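\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Impatient Reinforcement Learning:\\
Learning an $H$-Day Policy in Little More Than $H$ Days}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many days does it take to learn a policy that acts on each user for $H$ days? We study this question by extending the progressive feedback model of \citet{impatient} from bandits to Markov decision processes. Each day $m$ users arrive, every active user takes one step, and the learner sees transitions as they occur. Methods that learn one step at a time need about $H$ successive deployments, and hence order $H^2$ days. We prove that $\lceil(1+\kappa)H\rceil$ days suffice, for any fixed $\kappa>0$, with polynomially many users per day. The result holds for every realizable model class with bounded coverability, including tabular and low-rank models. In the tabular case the algorithm runs in polynomial time. We also prove that a learner needs $\Omega(H^2/\log(mH))$ days if it waits for completed trajectories, or if it fixes each user's policy on arrival. Progressive feedback therefore shortens learning by a factor of $H$, up to a logarithm. The main tool is a single daily policy that limits the combined thinning of all active cohorts along the trajectories of every other policy.
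\end{abstract}

\section{Introduction}

Reinforcement learning theory usually measures the cost of learning in samples. On a large digital platform, samples are plentiful and the scarce resource is calendar time. A policy that shapes the first two months of a user's experience takes two months to try, however many users try it. \citet{impatient} isolated this difficulty for bandit problems. Their model counts days separately from users, and lets the outcome of a decision unfold over time as \emph{progressive feedback}. They leave the extension to Markov decision processes (MDPs) open.

Sequential decisions add a second source of waiting. To learn what works at step $h$, the learner must bring users to the states that can arise at that step. This requires knowledge of the earlier steps. The usual remedy is to learn one step, deploy a policy that reaches the next, and repeat. The $h$th deployment lasts at least $h$ days, so the procedure takes order $H^2$ days. Extra users help little: there are problems on which nearly $H$ deployments are necessary for any polynomial number of users \citep{huang2022,zhang2022}.

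One would like to overlap the deployments. The obstacle is that a user who reaches step $h$ today was steered at step $1$ about $h$ days ago, before the learner knew where this user would be needed. Users cannot be paused, reset or copied. A cohort must therefore hedge between possible destinations, and each hedge reduces the number of its members who reach the right one. We call this loss \emph{thinning}. Repeated thinning can exhaust a cohort of any polynomial size.

We show that this obstacle costs only a small fraction of $H$. A near-optimal policy can be learned in little more than the time needed to watch one user from start to finish.

\subsection{Contributions}

\paragraph{Model of MDPs with progressive feedback.}
We formulate a problem with overlapping daily cohorts, in which the cost of learning is the number of days (Section~\ref{sec:problem}).

\paragraph{Balancing algorithm.}
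Each day, our algorithm refits a model and solves one convex program. All active users follow the resulting policy for that day, whatever step they have reached (Section~\ref{sec:algorithm}).

\paragraph{Learning time and the value of progressive feedback.}
After $H+\lceil\kappa H\rceil$ days, the fitted model is accurate for every policy and every reward (Theorem~\ref{thm:main}). The number of users required per day is
\[
(CAH/\epsilon)^{O(1/\kappa)}\,\log(eN/\delta),
\]
where $C$ is the coverability, $A$ is the number of actions, $N$ measures the size of the model class, $\epsilon$ is the accuracy and $\delta$ is the failure probability. There is no further dependence on the number of states.

\paragraph{Lower bounds.}
The exponent must grow in proportion to $1/\kappa$. Moreover, nearly quadratic time is unavoidable if the learner gives up either progressive observation or the ability to revise its policy for active users (Proposition~\ref{prop:lower}).

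\section{Related Work}

\paragraph{Bandits with intermediate outcomes.}
\citet{impatient} analyze Thompson sampling with progressively revealed Gaussian outcomes. \citet{esposito} and \citet{baron} study intermediate and evolving observations in adversarial bandits. In these models every action is available at once, so the learner never has to discover how to reach a state.

\paragraph{Reinforcement learning with few deployments.}
Building exploratory policies one step at a time is a standard technique \citep{du,flambe}. \citet{huang2022} and \citet{zhang2022} are the closest works on the amount of adaptivity that exploration requires. They show, for linear and tabular MDPs, that about $H$ batches are necessary and, under their respective assumptions, sufficient. In their protocols a batch ends before the next begins. Our lower bounds adapt the combination locks used in this literature.

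\paragraph{Concurrent and delayed reinforcement learning.}
Learning from many simultaneous users was studied by \citet{silver}, \citet{guo} and \citet{dimakopoulou}. \citet{howson} and \citet{jin} bound regret when whole trajectories arrive late. To our knowledge, no earlier method is guaranteed to learn in $o(H^2/\log H)$ days with polynomially many users, even for tabular MDPs.

\paragraph{Tools from earlier work.}
We use coverability from \citet{xie} and the standard analysis of maximum likelihood \citep{tzhang,flambe}. Clipping a density against the available data follows \citet{huang2023}. Stopping a trajectory at its first poorly sampled state goes back to \citet{kearns}. Our daily program is related to optimal design \citep{kw} and to convex exploration objectives \citep{hazan,amortila}.

\paragraph{Distinguishing features of our work.}
Those exploration objectives choose a policy for users who all start from the beginning. Ours takes the current positions of $H$ different cohorts as input and moves each by one step. Its guarantee concerns the product of their thinning factors on one day. We need no guarantee for any individual cohort.

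\section{Problem Formulation}\label{sec:problem}

Let $\X$ be a finite state set, which may be arbitrarily large. There are $A\ge2$ actions and $H\ge2$ steps. A \emph{model} $M$ consists of transition kernels $M_h(x'\mid x,a)$ for $h=1,\dots,H$. A trajectory $\omega=(x_1,a_1,\dots,a_H,x_{H+1})$ begins at a fixed state $x_1$. A random initial state can be represented by one extra step. The true model $P$ is unknown.

On each day $t=1,2,\dots$ a cohort of $m$ users arrives. Its members take step $h$ on day $t+h-1$. Given their states and actions, users move independently according to $P$. Under \emph{progressive feedback}, every action on day $t$ may depend on all transitions that occurred before day $t$. We compare this protocol with two restrictions.
\begin{description}
\item[Delayed feedback.] A user's action may depend only on that user's own history and on completed trajectories.
\item[Committed policies.] The learner sees transitions as they occur, but assigns each user a policy on arrival and never revises it.
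\end{description}

\subsection{Learning Objective}

A \emph{policy} $\sigma$ is a rule for a single user. It may be randomized and may depend on that user's history. Write $\PP^{M,\sigma}$ for the law of the trajectory under $M$ and $\sigma$. A model $Q$ is \emph{$\epsilon$-accurate} if
\[
\sup_\sigma\ \mathrm{TV}\big(\PP^{Q,\sigma},\PP^{P,\sigma}\big)\le\epsilon .
\]
A long-term reward is any function $R(\omega)\in[0,1]$. Random engagement outcomes can be included in the state. The \emph{regret} of $\sigma$ is $\sup_{\sigma'}\E^{P,\sigma'}[R]-\E^{P,\sigma}[R]$. For every $R$, a policy that is optimal in an $\epsilon$-accurate model has regret at most $2\epsilon$.

\subsection{Model Class}

\begin{assumption}[Realizability]\label{as:real}
The learner knows a compact class $\M$ of models that contains $P$.
\end{assumption}

We measure the class by a bracketing number $N$. This is the least size of a family of arrays $\bar M$ such that every $M\in\M$ lies entrywise below some $\bar M$, and
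\[
\sum_{x'}\bar M_h(x'\mid x,a)\le 1+(2mH)^{-2}\qquad\text{for all }h,x,a .
\]
For a finite class, $N\le|\M|$. Let $\nu^M_h(x)=\max_\sigma\PP^{M,\sigma}(x_h=x)$ be the largest probability of reaching $x$ at step $h$.

\begin{assumption}[Coverability]\label{as:cov}
There is a known $C$ with $\sum_x\nu_h^M(x)\le C$ for all $M\in\M$ and $h\le H$.
\end{assumption}

\begin{remark}[Interpreting Coverability]
This is the state version of the coefficient of \citet{xie}. It holds with $C=S$ when there are $S$ states. It holds with $C=d$ when each kernel has rank at most $d$, even if the features are unknown. Indeed, the attainable laws of $x_h$ then span at most $d$ dimensions. Each is a combination of at most $d$ fixed such laws with coefficients in $[-1,1]$, by the existence of barycentric spanners \citep{awerbuch}. If only the first action affects the transitions, as in the bandit setting of \citet{impatient}, it holds with $C=A$.
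\end{remark}

\section{Algorithm Overview}\label{sec:algorithm}

We treat measures on $\X$ as row vectors. For a Markov policy $\pi$, let $M_h^\pi(x'\mid x)=\sum_a\pi_h(a\mid x)M_h(x'\mid x,a)$. The algorithm uses only the set $\Pi_0$ of Markov policies with $\pi_h(a\mid x)\ge1/(AH)$ everywhere.

\subsection{Balanced Policies}

Fix a model $Q\in\M$ and nonnegative vectors $v_1,\dots,v_{H-1}$. Think of $v_h$ as the position of the cohort that takes step $h$ today. Under $\pi\in\Pi_0$, its predicted position tomorrow is $u^\pi_{h+1}=v_hQ_h^\pi$. Along a trajectory, the ratio $v_h(x_h)/u^\pi_{h+1}(x_{h+1})$ measures how much this cohort is thinned. Define
\begin{equation}\label{eq:J}
Z_k^\pi=\nu_k^Q(x_k)\prod_{h<k}\frac{v_h(x_h)}{u^\pi_{h+1}(x_{h+1})},
\qquad
J(\pi)=\sup_\sigma\ \E^{Q,\sigma}\Big[\sum_{k=1}^H Z_k^\pi\Big].
\end{equation}
A ratio with numerator zero is read as zero. On a trajectory that is possible under $Q$, a positive numerator implies a positive denominator, because $\pi\in\Pi_0$.

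\begin{lemma}[Balancing]\label{lem:balance}
For every $Q\in\M$ and every $v$, some $\pi\in\Pi_0$ has $J(\pi)\le eCH$. The function $\log J$ is convex on $\Pi_0$, and a policy with $J(\pi)\le3CH$ can be found with $\mathrm{poly}(|\X|,A,H)$ arithmetic operations.
\end{lemma}

We call $\pi\in\Pi_0$ \emph{balanced} for $(Q,v)$ if $J(\pi)\le3CH$. Although $Z_k^\pi$ is a product of up to $H-1$ ratios and $v$ is arbitrary, the bound is only linear in $H$. The proof is in Appendix~\ref{app:balance}.

\subsection{Daily Updates}

Let $\pi_1,\pi_2,\dots$ be the daily policies. For any model $M$, define
\begin{equation}\label{eq:mu}
\mu^M_{t+1,h+1}=\mu^M_{t,h}M_h^{\pi_t},\qquad D^M_{t,h}=\sum_{s<t}\mu^M_{s,h}.
\end{equation}
Here $\mu^M_{t,1}$ is the point mass at $x_1$, and $\mu^M_{1,h}=0$ for $h\ge2$. Thus $\mu^M_{t,h}$ is the state distribution, according to $M$, of the cohort at step $h$ on day $t$. The vector $D^M_{t,h}$ describes the data already collected at that step.

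Given $\epsilon,\kappa\in(0,1]$, set
\begin{equation}\label{eq:param}
T=H+\lceil\kappa H\rceil,\qquad
\Gamma=\frac{20CAH^3}{\epsilon},\qquad
\tau=\Gamma^{-9/\kappa},\qquad
\Lambda=\frac{4H}{\tau}.
\end{equation}
In each cohort, designate $H$ disjoint groups of $n=\lfloor m/H\rfloor$ users. From group $h$ we \emph{retain} only the transitions at step $h$. This keeps a user's earlier steps from influencing the policies it later follows. All ties in Algorithm~\ref{alg} are broken by fixed rules.

\begin{algorithm}[ht]
\caption{Impatient Exploration}\label{alg}
\begin{algorithmic}[1]
\State Set $u_{1,h}=0$ for all $h$ and $u_{t,1}=0$ for all $t$.
\For{$t=1,\dots,T$}
\State $Q_t\gets$ a maximum likelihood model in $\M$ for the transitions retained so far.
\For{$h=1,\dots,H$}
\State $w_{t,h}\gets u_{t,h}+\mu^{Q_t}_{t,h}$ \Comment{Update weights.}\label{line:w}
\State $v_{t,h}\gets\min\{w_{t,h},\,\Lambda D^{Q_t}_{t,h}\}$ entrywise \Comment{Clip to available data.}\label{line:clip}
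\EndFor
\State $\pi_t\gets$ a balanced policy for $(Q_t,v_t)$.
\State Every active user takes one step according to $\pi_t$.
\State $u_{t+1,h+1}\gets v_{t,h}Q_{t,h}^{\pi_t}$ for all $h<H$ \Comment{Carry weights forward.}
\EndFor
\State \textbf{Output} the maximum likelihood model $Q_{T+1}$ for all retained transitions.
\end{algorithmic}
\end{algorithm}

The weights serve two purposes. Carrying $u$ forward ensures that tomorrow's weights are at least today's predictions, so the daily guarantees can be multiplied together. Clipping in line~\ref{line:clip} prevents the algorithm from counting on users whose movement it cannot yet predict. Line~\ref{line:w} restores such users once their movement has been observed.

\section{Theoretical Guarantee}

We begin with tabular MDPs, where the comparison between protocols is easiest to state. Section~\ref{sec:general} gives the general result.

\subsection{Warm-up: Tabular Setting}

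\begin{corollary}[Learning Time for Tabular MDPs]\label{cor:tab}
There is a universal constant $c$ with the following property. Let $\M$ contain all models on $S$ states, take $C=S$, and let $\epsilon,\delta,\kappa\in(0,1]$. If
\[
m\ \ge\ (SAH/\epsilon)^{c/\kappa}\log(e/\delta),
\]
then Algorithm~\ref{alg} outputs an $\epsilon$-accurate model after $H+\lceil\kappa H\rceil$ days, with probability at least $1-\delta$. It uses $\mathrm{poly}(S,A,H,m)$ arithmetic operations.
\end{corollary}

The learning time has two parts.
\begin{itemize}
\item \textbf{One user's journey.} No transition at the last step is seen before day $H$.
\item \textbf{Exploration.} The remaining $\lceil\kappa H\rceil$ days pay for cohorts that are thinned too far to be useful. The numbers of states and actions affect only the required traffic.
\end{itemize}
Every later cohort can be given a policy with expected regret at most $2\epsilon+\delta$.

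\paragraph{Learning time under different protocols.}
The next result shows what is lost under each restriction, and how quickly $\kappa$ can shrink with $m$.

\begin{proposition}[Lower Bounds]\label{prop:lower}
Consider a learner that outputs a policy at the end of day $T$. In each case below there are a class $\M$ and a known reward such that expected regret at most $1/2$ on every model in $\M$ requires the stated bound.
\begin{enumerate}
\item[(1)] \emph{Progressive feedback.} Let $H=q(2j-1)$ for integers $j\ge1$ and $q\ge8$. The class has at most $A^H$ models and $A^j+1$ states, or two states if $j=1$, and
\[
T\ \ge\ H-5j+\frac{H\log(A^j)}{4\log(2mH)} .
\]
\item[(2)] \emph{Delayed feedback or committed policies.} Let $H$ be even. The class has two states, and
\[
T\ \ge\ \frac{H(H-2)\log A}{4\log(mH^2)}-H .
\]
\end{enumerate}
\end{proposition}

For example, take two states, two actions and fixed accuracy. With $m=H^{O(1)}$ users per day, progressive feedback allows learning in $2H$ days. Either restriction forces $\Omega(H^2/\log H)$ days.

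\paragraph{Overview of proof approach.}
Fix any policy and draw a \emph{test trajectory} from it. We track a \emph{frontier}, a step before which all states of this trajectory have been well sampled. On each day one cohort stands at the frontier. If enough of its members occupy the test state, the frontier advances with that cohort. Otherwise the frontier stalls for a day and the next cohort takes over. The learning time is $H$ plus the number of stalls.

A stall means that one cohort has been thinned by a factor of about $1/\tau$ since its arrival. On any single day, however, Lemma~\ref{lem:balance} helps us bound the product of the thinning factors of \emph{all} cohorts up to the frontier by $\Gamma^4$. We multiply these bounds over days and regroup the factors by cohort. This gives
\[
(\text{number of stalls})\cdot\log(1/\tau)\ \le\ O(T\log\Gamma).
\]
A polynomially small $\tau$ therefore leaves at most $\kappa H$ stalls.

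\subsection{General Setting with Function Approximation}\label{sec:general}

\begin{theorem}[Learning Time with Progressive Feedback]\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:cov} hold, and let $\epsilon,\delta,\kappa\in(0,1]$. Suppose that
\[
m\ \ge\ \Big(\frac{20CAH^3}{\epsilon}\Big)^{44/\kappa}\,\ell,\qquad\text{where }\ \ell=1+\log(N/\delta).
\]
With probability at least $1-\delta$, the model that Algorithm~\ref{alg} outputs after $H+\lceil\kappa H\rceil$ days is $\epsilon$-accurate.
\end{theorem}

Solving for $\kappa$ gives, whenever $m\ge\Gamma^{44}\ell$, a learning time of
\[
H+\Big\lceil\frac{44\,H\log\Gamma}{\log(m/\ell)}\Big\rceil .
\]
Compare this with Proposition~\ref{prop:lower}(1). Suppose that $H/\epsilon$ is at most polynomial in $CA$, that $\ell\le\sqrt m$, and that $H$ exceeds a large constant times $\log m$. For the parameters covered by that proposition, both bounds then place the time in excess of $H$ at order $H\log(CA)/\log m$.

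\section{Discussion}

Exploration in an MDP can require nearly $H$ successive rounds of learning. Our result shows that these rounds need not each last an episode. If transitions are used as they arrive and active users can be redirected, the rounds overlap almost completely. Both conditions are necessary.

The result concerns growth rates. We have not optimized the exponent $44$, the traffic it requires is far beyond practical values, and we report no experiments. Finding the least traffic that permits $O(H)$ days is open. Outside the tabular setting, the algorithm needs a realizable model class and maximum likelihood estimation, and its running time grows with $|\X|$. It would be useful to know whether a model-free method or a form of posterior sampling can achieve the same learning time.

\section*{Overview of Appendices}
\begin{itemize}
\item Appendix~\ref{app:balance}: Proof of Lemma~\ref{lem:balance} (Balancing)
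\item Appendix~\ref{app:main}: Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:tab} (Learning Time)
\item Appendix~\ref{app:lower}: Proof of Proposition~\ref{prop:lower} (Lower Bounds)
\end{itemize}

\appendix

\section{Balanced Policies: Proof of Lemma~\ref{lem:balance}}\label{app:balance}

We first bound the objective when the test policy $\sigma$ is $\pi$ itself. We then choose $\pi$ so that this is nearly the worst case.

\paragraph{Testing a policy against itself.}
Let $B_h(x\mid x')=v_h(x)Q_h^\pi(x'\mid x)/u^\pi_{h+1}(x')$, with $B_h(x\mid x')=0$ when the denominator vanishes. By the definition of $u^\pi$, we have $\sum_xB_h(x\mid x')\le1$. Summing over $x_2,x_3,\dots,x_k$ in that order gives
\begin{equation}\label{eq:self}
\E^{Q,\pi}[Z_k^\pi]
=\sum_{x_2,\dots,x_k}\nu^Q_k(x_k)\prod_{h<k}B_h(x_h\mid x_{h+1})
\le\sum_{x}\nu_k^Q(x)\le C .
\end{equation}

\paragraph{The worst test policy.}
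All factors in \eqref{eq:J} are nonnegative, so backward induction computes the supremum over $\sigma$. Put $V_H=\nu^Q_H$ and, for $h<H$,
\[
q^\pi_h(x,a)=\sum_{x':\,Q_h(x'\mid x,a)>0}Q_h(x'\mid x,a)\,\frac{v_h(x)}{u^\pi_{h+1}(x')}\,V_{h+1}(x'),
\qquad
V_h(x)=\nu^Q_h(x)+\max_aq^\pi_h(x,a).
\]
Then $J(\pi)=V_1(x_1)\ge1$. The supremum is attained by every Markov policy that is supported on maximizers of $q_h^\pi(x,\cdot)$ for all $h<H$ and all $x$. Let $\mathrm{BR}(\pi)$ be the set of these policies. It is nonempty and convex. Each $q_h^\pi(x,a)$ is continuous on $\Pi_0$, because every nonzero term has a positive denominator throughout $\Pi_0$. Hence $\mathrm{BR}$ has a closed graph.

\paragraph{A fixed point.}
For a Markov policy $\sigma$, let $\pi[\sigma]=(1-1/H)\sigma+1/(AH)\in\Pi_0$. The theorem of \citet{kakutani} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its values are nonempty and convex and its graph is closed. Thus some $\sigma$ belongs to $\mathrm{BR}(\pi[\sigma])$. Take $\pi=\pi[\sigma]$. Each $Z^\pi_k$ depends on at most $H-1$ transitions, and $\sigma\le\pi/(1-1/H)$ entrywise. By \eqref{eq:self},
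\[
J(\pi)=\E^{Q,\sigma}\Big[\sum_kZ^\pi_k\Big]
\le(1-1/H)^{-(H-1)}\,\E^{Q,\pi}\Big[\sum_kZ^\pi_k\Big]\le eCH .
\]

\paragraph{Computation.}
Fix a trajectory that is possible under $Q$. As a function on $\Pi_0$, $Z_k^\pi$ is either zero or a constant times a product of reciprocals of positive linear functions. In the second case it is log-convex. Sums and suprema preserve log-convexity, so $\log J$ is convex.

The coordinate $\pi_h(a\mid x)$ appears only in the $h$th factor, and
\[
0\le\frac{\partial\log u^\pi_{h+1}(x')}{\partial\pi_h(a\mid x)}
=\frac{v_h(x)Q_h(x'\mid x,a)}{u^\pi_{h+1}(x')}\le\frac1{\pi_h(a\mid x)}\le AH .
\]
Differentiating the backward recursion along a maximizing policy therefore gives a subgradient of $\log J$ with entries at most $AH$ in absolute value. The vectors $\nu^Q_h$ are also computed by dynamic programming. The projected subgradient method reaches additive error $\log(3/e)$ in $\mathrm{poly}(|\X|,A,H)$ iterations. \qed

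\section{Learning Time}\label{app:main}

We use the parameters in \eqref{eq:param}, together with
\[
\zeta=\tau^2/\Gamma^3,\qquad\theta=\tau/(2\Gamma).
\]
Note that $T\le2H$ and $\Gamma\ge4H$. We omit the superscript from $\mu,D,\nu$ when the model is $P$. We write $\hat\mu_{t,h}=\mu^{Q_t}_{t,h}$ and $\hat D_{t,h}=D^{Q_t}_{t,h}$, and we define $w_{T+1,h}$ as in line~\ref{line:w}. Let
\[
e_{t,h}(x)=\max_a\big\|Q_{t,h}(\cdot\mid x,a)-P_h(\cdot\mid x,a)\big\|_1\le2 .
\]

\subsection{Estimation Error}

\begin{lemma}\label{lem:mle}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\sum_{h=1}^H\ip{D_{t,h}}{e_{t,h}}\le\zeta\qquad\text{for all }t\le T+1 .
\end{equation}
\end{lemma}

\begin{proof}
Give each user an independent source of randomness for its actions and transitions. Let $\F_t$ be generated by the transitions retained before day $t$. The policies $\pi_1,\dots,\pi_t$ are $\F_t$-measurable. By induction on $t$, $\F_t$ is determined by the sources of the users who had a transition retained before day $t$. The users retained on day $t$ are different users. Given $\F_t$, the transitions retained on day $t$ are therefore independent. For each $h\le\min\{t,H\}$ there are $n$ of them, with law
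\[
\mu_{t,h}(x)\,\pi_{t,h}(a\mid x)\,P_h(x'\mid x,a).
\]
Write $\E_{t,h}$ for an expectation over this law. Below, $(s,h)$ ranges over $s<t$ and $h\le\min\{s,H\}$, which gives at most $TH$ pairs.

For a bracket $\bar M$, put $b_{s,h}=\E_{s,h}\sqrt{\bar M_h/P_h}$ and
\[
X_t=\exp\Big(n\sum_{(s,h)}(1-b_{s,h})\Big)\prod_{\text{retained before day }t}\sqrt{\frac{\bar M_h(x'\mid x,a)}{P_h(x'\mid x,a)}} .
\]
Since $be^{1-b}\le1$, this is a nonnegative supermartingale with $X_1=1$. By Ville's maximal inequality, it ever exceeds $N/\delta$ with probability at most $\delta/N$. So with probability at least $1-\delta$, we have $X_t\le N/\delta$ for every $t$ and every bracket.

Apply this to a bracket above $Q_t$. The product is at least $1$, because $Q_t$ maximizes the likelihood. Hence $n\sum_{(s,h)}(1-b_{s,h})\le\log(N/\delta)$. For each row, the Cauchy--Schwarz inequality gives
\[
\sum_{x'}\sqrt{\bar M_hP_h}\le\sum_{x'}\sqrt{Q_{t,h}P_h}+\sum_{x'}\sqrt{(\bar M_h-Q_{t,h})P_h}
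\le\sum_{x'}\sqrt{Q_{t,h}P_h}+\frac1{2mH}.
\]
Probability vectors satisfy $\|p-p'\|_1^2\le8(1-\sum_i\sqrt{p_ip'_i})$, and $nTH\le2mH$. It follows that
\[
\sum_{(s,h)}\E_{s,h}\big\|Q_{t,h}(\cdot\mid x,a)-P_h(\cdot\mid x,a)\big\|_1^2\le\frac{8\ell}{n}.
\]
Every action has probability at least $1/(AH)$. Using Cauchy--Schwarz again and $n\ge m/(2H)$,
\[
\sum_h\ip{D_{t,h}}{e_{t,h}}\le AH\sqrt{\frac{8TH\ell}{n}}
\le\Gamma\sqrt{\frac{\ell}{m}}\le\Gamma^{1-22/\kappa}\le\Gamma^{-3-18/\kappa}=\zeta .\qedhere
\]
\end{proof}

For the rest of the proof, fix a run of the algorithm on which \eqref{eq:good} holds. All models, policies and weights are now deterministic.

\subsection{Helpful Lemmas}

The first lemma shows that the weights track the true positions of the cohorts, up to a factor $H$ and a small error.

\begin{lemma}\label{lem:weights}
For $t\le T+1$ and $h\le H$, the vector
\[
g_{t,h}=|\hat\mu_{t,h}-\mu_{t,h}|+|\hat D_{t,h}-D_{t,h}|+(w_{t,h}-H\mu_{t,h})_+
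\]
satisfies $\|g_{t,h}\|_1\le5H\Lambda\zeta$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu},
\[
\|\mu^{Q_t}_{s+1,h+1}-\mu_{s+1,h+1}\|_1\le\|\mu^{Q_t}_{s,h}-\mu_{s,h}\|_1+\ip{\mu_{s,h}}{e_{t,h}} .
\]
The difference vanishes when $s=1$ or $h=1$. Iterating and summing over $s\le t$ gives
\begin{equation}\label{eq:occ}
\|\hat\mu_{t,h}-\mu_{t,h}\|_1+\|\hat D_{t,h}-D_{t,h}\|_1\le\sum_{i<h}\ip{D_{t,i}}{e_{t,i}}\le\zeta .
\end{equation}
Since $e_{t,h}\le2$, clipping now yields $\ip{v_{t,h}}{e_{t,h}}\le\Lambda\ip{\hat D_{t,h}}{e_{t,h}}\le3\Lambda\zeta$.

Let $o_{t,h}=\|(w_{t,h}-h\mu_{t,h})_+\|_1$, which is zero when $t=1$ or $h=1$. We have
\[
w_{t+1,h+1}-(h+1)\mu_{t+1,h+1}
=(v_{t,h}-h\mu_{t,h})P_h^{\pi_t}+v_{t,h}(Q^{\pi_t}_{t,h}-P^{\pi_t}_h)+(\hat\mu_{t+1,h+1}-\mu_{t+1,h+1}).
\]
A stochastic kernel cannot increase the mass of the positive part of a vector, and $v_{t,h}\le w_{t,h}$. Hence $o_{t+1,h+1}\le o_{t,h}+3\Lambda\zeta+\zeta$, so $o_{t,h}\le4H\Lambda\zeta$. Adding \eqref{eq:occ} proves the claim.
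\end{proof}

Fix any policy $\sigma$ and draw a test trajectory from $\PP^{P,\sigma}$. All probabilities in the rest of the proof of Theorem~\ref{thm:main} refer to this draw. Almost surely $\nu_h(x_h)>0$, so we may define
\[
\lambda_{t,h}=\frac{\mu_{t,h}(x_h)}{\nu_h(x_h)},\qquad\rho_{t,h}=\frac{w_{t,h}(x_h)}{\nu_h(x_h)} .
\]
Each $\mu_{t,h}$ is zero or is the law of $x_h$ under some policy. Thus $\lambda_{t,h}\le1$. Also $\rho_{t,1}=1$.

Define the frontier by $F_1=1$ and
\[
F_{t+1}=\begin{cases}F_t+1&\text{if }F_t\le H\text{ and }\lambda_{t,F_t}\ge\tau,\\ F_t&\text{otherwise.}\end{cases}
\]
The frontier passed every step $h<F_t$ on some day before $t$. Therefore
\begin{equation}\label{eq:covered}
D_{t,h}(x_h)\ge\tau\nu_h(x_h)\qquad\text{for all }h<F_t .
\end{equation}

\begin{lemma}\label{lem:couple}
For each $t\le T+1$, the test trajectory can be coupled with a draw from $\PP^{Q_t,\sigma}$ so that the two agree up to and including $x_{F_t}$, except with probability at most $\zeta/\tau$.
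\end{lemma}

\begin{proof}
While the histories agree, use the same action in both and couple the next states maximally. By \eqref{eq:covered}, a first disagreement at or before $x_{F_t}$ arises from a step $h$ and a state $x$ with $D_{t,h}(x)\ge\tau\nu_h(x)$. The test trajectory visits $x$ at step $h$ with probability at most $\nu_h(x)\le D_{t,h}(x)/\tau$. The coupling then fails with probability at most $e_{t,h}(x)$. Sum over $h$ and $x$ and apply \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:events}
With probability at least $1-0.9\epsilon$, the test trajectory has all of the following properties.
\begin{enumerate}
\item[(a)] $g_{t,h}(x_h)\le\theta\nu_h(x_h)$ for all $t\le T+1$ and $h\le H$.
\item[(b)] $\lambda_{t+1,h+1}\ge\lambda_{t,h}/\Gamma$ for all $t\le T$ and $h<H$.
\item[(c)] For every $t\le T$ with $k=F_t\le H$,
\begin{equation}\label{eq:daily}
\nu_k(x_k)\prod_{h<k}v_{t,h}(x_h)\le\Gamma^2\prod_{h<k}u_{t+1,h+1}(x_{h+1}).
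\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Property (a).} The law of $x_h$ is at most $\nu_h$ entrywise. For fixed $(t,h)$, the failure probability is therefore at most $\|g_{t,h}\|_1/\theta\le40H^2/\Gamma^2$, by Lemma~\ref{lem:weights}. There are at most $3H^2$ pairs $(t,h)$.

\emph{Property (b).} Fix $(t,h)$. Since $\pi_t\in\Pi_0$,
\[
\PP(x_h=x,\ x_{h+1}=x')\le AH\,\nu_h(x)\,P_h^{\pi_t}(x'\mid x).
\]
A pair $(x,x')$ that violates (b) has $\mu_{t,h}(x)>0$. If it also has positive probability, then $\mu_{t+1,h+1}(x')>0$ and
\[
\nu_h(x)<\frac{\mu_{t,h}(x)\,\nu_{h+1}(x')}{\Gamma\,\mu_{t+1,h+1}(x')} .
\]
Substitute this bound and sum over $x$ using \eqref{eq:mu}. The failure probability is at most $(AH/\Gamma)\sum_{x'}\nu_{h+1}(x')\le CAH/\Gamma$. There are at most $2H^2$ pairs $(t,h)$.

\emph{Property (c).} Fix $t$ and first consider a draw from $\PP^{Q_t,\sigma}$. Since $\pi_t$ is balanced, Markov's inequality gives $Z_k^{\pi_t}\le\Gamma$ for all $k\le H$, except with probability $3CH/\Gamma$. For each $k$, the law of $x_k$ is at most $\nu_k^{Q_t}$. The event $\nu_k(x_k)>\Gamma\nu_k^{Q_t}(x_k)$ thus has probability at most $\sum_x\nu_k(x)/\Gamma\le C/\Gamma$. Hence \eqref{eq:daily} holds for all $k\le H$, except with probability $4CH/\Gamma$. Lemma~\ref{lem:couple} transfers the case $k=F_t$ to the test trajectory, at an additional cost of $\zeta/\tau$. There are at most $2H$ days.

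Since $\zeta/\tau\le\Gamma^{-3}$, the total failure probability is at most
\[
\frac{120H^4}{\Gamma^2}+\frac{2CAH^3+8CH^2}{\Gamma}+\frac{2H}{\Gamma^3}
\le0.3\epsilon+0.5\epsilon+0.1\epsilon .\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

We claim that properties (a)--(c) imply $F_{T+1}=H+1$. Suppose instead that $F_{T+1}\le H$, and define
\[
W_t=\prod_{h\le F_t}\rho_{t,h},\qquad\text{so that }W_1=1 .
\]
Property (a) and the inequality $w_{t,h}\ge\hat\mu_{t,h}$ give
\begin{equation}\label{eq:sandwich}
\lambda_{t,h}-\theta\le\rho_{t,h}\le H\lambda_{t,h}+\theta\le2H .
\end{equation}
In particular, $W_{T+1}\le(2H)^H\le\Gamma^H$. We derive a contradiction by bounding the growth of $W_t$ from below. Fix $t\le T$ and let $k=F_t$.

\paragraph{Cohorts behind the frontier.}
For $h<k$, inequality \eqref{eq:covered} and property (a) give $\hat D_{t,h}(x_h)\ge\tau\nu_h(x_h)/2$. Hence
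\[
\Lambda\hat D_{t,h}(x_h)\ge2H\nu_h(x_h)\ge w_{t,h}(x_h).
\]
No clipping occurs at these states, so $v_{t,h}(x_h)=w_{t,h}(x_h)$. Divide \eqref{eq:daily} by $\prod_{h\le k}\nu_h(x_h)$. Using $w_{t+1,h}\ge u_{t+1,h}$ and $\nu_1(x_1)=\rho_{t+1,1}=1$, we obtain
\begin{equation}\label{eq:behind}
\prod_{h\le k}\rho_{t+1,h}\ \ge\ \Gamma^{-2}\prod_{h<k}\rho_{t,h}.
\end{equation}

\paragraph{Days on which the frontier advances.}
Here $\lambda_{t,k}\ge\tau=2\Gamma\theta$ and $k+1\le H$. By \eqref{eq:sandwich}, $\rho_{t,k}\le2H\lambda_{t,k}$. By \eqref{eq:sandwich} and property (b),
\[
\rho_{t+1,k+1}\ge\frac{\lambda_{t,k}}{\Gamma}-\theta\ge\frac{\lambda_{t,k}}{2\Gamma}\ge\frac{\rho_{t,k}}{4H\Gamma}\ge\frac{\rho_{t,k}}{\Gamma^2}.
\]
Multiplying by \eqref{eq:behind} gives $W_{t+1}\ge\Gamma^{-4}W_t$.

\paragraph{Days on which the frontier stalls.}
Here $\lambda_{t,k}<\tau$, so \eqref{eq:sandwich} gives $\rho_{t,k}\le2H\tau\le\Gamma\tau$. The left side of \eqref{eq:behind} equals $W_{t+1}$. Hence $W_t\le\Gamma^3\tau W_{t+1}$, and in particular $W_{t+1}\ge\Gamma^{-4}\tau^{-1}W_t$.

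\paragraph{Combining the days.}
The frontier advances at most $H-1$ times, so it stalls on at least $T-H+1>\kappa H$ days. Therefore
\[
W_{T+1}>\Gamma^{-4T}\tau^{-\kappa H}\ge\Gamma^{-8H}\,\Gamma^{9H}=\Gamma^H ,
\]
a contradiction. This proves the claim.

By Lemma~\ref{lem:events}, $F_{T+1}=H+1$ with probability at least $1-0.9\epsilon$. Lemma~\ref{lem:couple} with $t=T+1$ then gives
\[
\mathrm{TV}\big(\PP^{Q_{T+1},\sigma},\PP^{P,\sigma}\big)\le0.9\epsilon+\zeta/\tau\le\epsilon .
\]
The policy $\sigma$ was arbitrary, and the only condition placed on the run was \eqref{eq:good}. By Lemma~\ref{lem:mle}, that condition holds with probability at least $1-\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:tab}}

Round each transition probability up to a multiple of $(2mH)^{-2}/S$. This gives a family of brackets with
\[
\log N\le S^2AH\log(2+4Sm^2H^2)\le c_1S^3AH^2\sqrt m
\]
for a universal constant $c_1$. The condition of Theorem~\ref{thm:main} therefore holds if
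\[
m\ge2\Gamma^{44/\kappa}\log(e/\delta)\qquad\text{and}\qquad\sqrt m\ge2c_1S^3AH^2\,\Gamma^{44/\kappa}.
\]
Both inequalities follow from the hypothesis when $c$ is large enough. The maximum likelihood model is the empirical kernel, with arbitrary rows at unvisited pairs. The weights are computed from \eqref{eq:mu}, and the balanced policy is computed by Lemma~\ref{lem:balance}. \qed

\section{Lower Bounds: Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Both parts reduce to a guessing game. A secret $z$ is uniform on $\{1,\dots,K\}^q$. The \emph{score} of a guess is the length of its longest common prefix with $z$.

\begin{lemma}\label{lem:game}
Suppose that in each of $B$ rounds a player makes at most $L$ guesses, as a deterministic function of the scores in earlier rounds. The probability that some guess scores at least $i$ is at most $(L(q+1))^BK^{-i}$.
\end{lemma}

\begin{proof}
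Given the earlier scores, all scores in a round are determined by the index of a best guess and its score. Indeed, these reveal a prefix of $z$ that no guess in the round extends. There are thus at most $(L(q+1))^B$ possible lists of scores. A list that contains a score of at least $i$ determines $z_1,\dots,z_i$, so it has probability at most $K^{-i}$.
\end{proof}

\paragraph{The lock.}
Let $b=2j-1$ and $K=A^j$. A lock consists of $q$ blocks of $b$ steps. Each user is \emph{alive} or \emph{dead}, and starts alive. The first $j$ actions of a block spell one of $K$ words, and the state of an alive user stores the symbols spelled so far. The last transition of block $i$ delivers \emph{verdict $i$}: an alive user stays alive exactly when its word equals $z_i$. Dead users stay dead. The reward is $1$ if the user ends alive and $0$ otherwise, so the optimal value is $1$. At each step at most $A^j+1$ states are needed, and only two if $j=1$.

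Draw $z$ uniformly. If expected regret is at most $1/2$ on every model, then the output policy ends alive with probability at least $1/2$. Fix the random choices of the learner and of the output policy so that this remains true. After day $T$, let all users continue under an arbitrary fixed rule. A user's score is the number of verdicts it passes.

\paragraph{(1) Progressive feedback.}
Use a lock with $qb=H$. A user of cohort $s$ finishes spelling word $i$ on day $s+(i-1)b+j-1$. Cohort $s'$ receives verdict $i$ on day $s'+ib-1$. That verdict is visible in time only if $s'\le s-j$.

Group the cohorts into rounds of $j$ consecutive days. While a user spells word $i$, every visible verdict from its own round or a later round concerns a word before $i$. By induction over days, everything the learner has seen is then determined by the scores of earlier rounds and by $z_1,\dots,z_{i-1}$. If the user is still alive, these are its own first $i-1$ words. Substituting them recursively defines a guess that depends only on the scores of earlier rounds. The user follows this guess while alive. Lemma~\ref{lem:game} therefore applies with $L=mj$, and $L(q+1)\le2mH$.

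Suppose that no user passes verdict $q-2$ by day $T$. This event, and the learner's observations on it, are determined by $z_1,\dots,z_{q-2}$. So it contributes at most $K^{-2}\le1/4$ to the probability of success. Some user must therefore pass verdict $q-2$ by day $T$ with probability at least $1/4$. Such a user has arrived by day $T-H+2b+1$, and so belongs to one of the first
\[
B=\big\lceil(T-H+4j-1)/j\big\rceil\le(T-H)/j+5
\]
rounds. Lemma~\ref{lem:game} gives $(2mH)^BK^{-(q-2)}\ge1/4$, and hence $B\log(2mH)\ge(q-4)\log K$. Since $j(q-4)\ge jq/2\ge H/4$, part (1) follows.

\paragraph{(2) Delayed feedback or committed policies.}
Take $j=1$ and $q=H/2$. For delayed feedback, place the lock on the first $H/2$ steps. For committed policies, place it on the last $H/2$ steps. The other steps leave the state unchanged.

Under delayed feedback, a user of cohort $s$ who is inside the lock sees other users' trajectories only from cohorts $s'<s-H/2$. By induction over cohorts, these trajectories are determined by the scores of those cohorts. Under committed policies, the policies of cohort $s$ are determined by the verdicts delivered before day $s$. These also come only from cohorts $s'<s-H/2$.

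In either case, group the cohorts into rounds of $H/2$ days. The actions that a user takes in the lock while alive form a guess determined by the scores of earlier rounds. Treat the output as one more round, so that there are $B=\lceil2T/H\rceil+1\le2T/H+2$ rounds. With $L=mH/2$ we have $L(q+1)\le mH^2$, and Lemma~\ref{lem:game} gives $(mH^2)^BA^{-H/2}\ge1/2$. Therefore
\[
\Big(\frac{2T}{H}+2\Big)\log(mH^2)\ge\Big(\frac H2-1\Big)\log A ,
\]
which rearranges to part (2). \qed

\end{document}
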